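# Nonanticipative responses in semivectorial bilevel optimal control with strongly convex lower level objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** In the semivectorial bilevel optimal control problem of Dempe and Mehlitz, the follower knows the leader's whole trajectory in advance. We ask whether he can reach a weakly efficient point using only the past. The leader's state and control are treated as independent inputs. The follower has controllable linear dynamics, regular affine terminal constraints, and $k$ smooth, strongly convex terminal objectives. A rank condition coupling these objectives with his input matrix $B$ guarantees a nonanticipative response. It is also necessary if the controls of both players together act directly on all $m$ states of the follower. For generic objectives without terminal constraints, such a response exists precisely when $k+\operatorname{rank}B>m$, apart from terminal states of the leader at which all objectives share a minimizer. Finally, we bound the control effort needed to come within distance $\varepsilon$ of the weakly efficient set when the leader's velocity and control are bounded. The bound has the exact order for polynomial data under the same condition on the controls.

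**Keywords** Bilevel Programming · Multiobjective Optimization · Optimal Control · Nonanticipative Strategies · Controllability

## 1 Introduction and notation

We study the bilevel optimal control problem

$$
\begin{aligned}
F_0(x(T),y(T))&\to\min_{x,u,y,v}\\
\dot x(t)&=G_0(t,x(t),u(t)),\qquad x(0)=x_0\\
K(x(T))&\le 0,\qquad H(x(T))=0\\
(y,v)&\in\Psi_{we}(x,u)
\end{aligned}\tag{1}
$$

of Dempe and Mehlitz [5, Section 3]. Here $\Psi_{we}(x,u)$ is the set of weakly efficient points of the follower's problem

$$
\begin{aligned}
f(x(T),y(T))&\to\min_{y,v}\\
\dot y(t)&=Ay(t)+Bv(t)+Mu(t),\qquad y(0)=y_0\\
h(x(T),y(T))&=0.
\end{aligned}\tag{2}
$$

The states are $x\in W^n_{1,1}[0,T]$ and $y\in W^m_{1,1}[0,T]$, and the controls are $u\in L_1^p[0,T]$ and $v\in L_1^q[0,T]$. We write $\xi$ and $\eta$ for terminal values of $x$ and $y$. Our standing assumptions are the following:

- $f=(f_1,\dots,f_k)\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ and $h\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^l$ are of class $C^\infty$, where $n,m,k\ge1$ and $l\ge0$,
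- there is $\mu>0$ such that all matrices $\nabla^2_{\eta\eta}f_i(\xi,\eta)-\mu I$ are positive definite,
- $h(\xi,\cdot)$ is affine and surjective for every $\xi$,
- the matrix $[B\,|\,AB\,|\dots|\,A^{m-1}B]$ has rank $m$.

In [5] the data are only twice continuously differentiable, the objectives are only convex, and surjectivity is imposed where needed.

Model (1) presumes that the leader announces $(x,u)$ at time $0$. Our question is whether the announcement can be dispensed with: *does $\Psi_{we}$ possess a nonanticipative selection?* By controllability, every control on $[0,t]$ with $t<T$ can still be completed to a weakly efficient response. The difficulty is that infinitely many corrections may be needed, while $v$ has to remain integrable.

Let $P(\xi)$ be the set of weakly efficient terminal states of the follower when $x(T)=\xi$. Under the standing assumptions we prove the following.

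1. If $P(\xi)+\operatorname{range}B$ has interior points for all $\xi$, then a nonanticipative selection exists, and it can be chosen through any given feasible point of (1). If $\operatorname{rank}[B\,|\,M]=m$, the condition is necessary (Theorems 3.1 and 3.2). It is equivalent to an explicit rank test.
2. Let $l=0$ and $\operatorname{rank}B<m$, and let $f$ be generic. If $k+\operatorname{rank}B\le m$, there is no such selection for any $M$. If $k+\operatorname{rank}B>m$, there is one for every $M$, provided $x(T)$ avoids a closed submanifold of codimension $(k-1)m$ (Theorem 3.3). In this sense, an additional objective replaces an additional input.
3. Suppose that $|\dot x|,|u|\le1$ and that an error $\varepsilon$ is tolerated. Then an effort of order $1$, $\log(1/\varepsilon)$ or $\varepsilon^{2-r}$ suffices, according to whether an index $r$ equals $1$, equals $2$ or is larger. These orders cannot be improved if the data are polynomial and $\operatorname{rank}[B\,|\,M]=m$ (Theorem 4.1).

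The positive results do not involve the form of $G_0$. The negative results concern $\Psi_{we}$ as a mapping of two independent arguments $x$ and $u$. This situation occurs in (1) when the leader has controls $(u,u')$ and dynamics $\dot x=u'$.

Semivectorial bilevel optimal control has been studied with open-loop information in [3, 5]. The effect of turning scalarization weights into variables is analyzed in [1, 5, 6]. In [5] the weights are constant states. We shall see that constant weights admit a nonanticipative response only in exceptional cases if $\operatorname{rank}B<m$, so our follower keeps adjusting them.

Nonanticipative strategies come from differential games [7]. Selection lemmas such as the one in [4] rely on compactness, which is absent here. Games with a terminal target and compact control sets are characterized abstractly by stable bridges [12], and [10] gives conditions for exact interception with bounded controls. The matching condition $\operatorname{range}M\subseteq\operatorname{range}B$ is familiar from disturbance decoupling [16]. The energy needed to compensate a disturbance known in advance is estimated in [13]. We use the cost of fast controls due to Seidman and Yong [14, 15] and the smooth parametrization of Pareto sets by weights, see [9]. We are not aware of earlier results on nonanticipative selections of $\Psi_{we}$.

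Section 2 introduces the index and the rank test. Section 3 treats exact responses, and Section 4 treats approximate ones.

We denote the Euclidean norm by $|\cdot|$, the open ball of radius $\rho$ around $a$ by $\mathbb U^\rho(a)$, and the all-ones vector by $\mathbf e$. We put $\|v\|_1:=\int_0^T|v(t)|\,dt$ and $\mathbb S^{k,+}:=\{z\in\mathbb R^k\mid z\ge0,\ z^\top\mathbf e=1\}$. For $j=1,\dots,m$ let

$$S_j:=[B\,|\,AB\,|\dots|\,A^{j-1}B],\qquad R_j:=\operatorname{range}S_j,$$

and let $\pi_j$ be the orthogonal projection onto $R_j^\perp$. The letter $C$ denotes positive constants depending only on the problem data. Basic facts on semialgebraic sets can be found in [2].

The space $C^\infty(\mathbb R^s,\mathbb R^k)$ carries the Whitney topology, in which it is a Baire space. A property is *generic* if it holds on a residual set. Since a semialgebraic set is a finite union of submanifolds, the multijet transversality theorem has the following consequence.

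**Lemma 1.1** (cf. [8, Theorem II.4.13]) *Let $W$ be a semialgebraic subset of the $N$-th power of the jet space $J^2(\mathbb R^s,\mathbb R^k)$ whose codimension exceeds $Ns$. Then, for generic $f$, the tuple of the $2$-jets of $f$ at $N$ distinct points never belongs to $W$.*

## 2 The terminal Pareto set and its index

For a non-empty open set $\Omega\subseteq\mathbb R^n$ we consider the set of inputs

$$\mathcal I(\Omega):=\{(x,u)\in W^n_{1,1}[0,T]\times L_1^p[0,T]\mid x(0)=x_0,\ x(T)\in\Omega\}.$$

**Definition 2.1** A **strategy** on a set $\mathcal I$ of inputs is a mapping $\sigma\colon\mathcal I\to L_1^q[0,T]$ with the following property: for every $t$, inputs which agree almost everywhere on $[0,t]$ have images which agree almost everywhere on $[0,t]$. It is a **nonanticipative selection** of $\Psi_{we}$ if, for every $(x,u)\in\mathcal I$, the control $v=\sigma(x,u)$ and the resulting state $y$ satisfy $(y,v)\in\Psi_{we}(x,u)$.

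Neither continuity nor measurability of $\sigma$ is required.

Formally, $P(\xi)$ is the weakly efficient set of $f(\xi,\cdot)$ on $\{\eta\mid h(\xi,\eta)=0\}$. For $z\in\mathbb S^{k,+}$ let $Y(\xi,z)$ be the unique minimizer of $z^\top f(\xi,\cdot)$ on this affine set. At $\eta=Y(\xi,z)$ we abbreviate

$$D:=\nabla_\eta f(\xi,\eta)^\top,\qquad E:=\nabla_\eta h(\xi,\eta),\qquad L:=\sum_{i=1}^kz_i\nabla^2_{\eta\eta}f_i(\xi,\eta).$$

The next lemma collects known facts, cf. [5, Lemma 3.1] and [9].

**Lemma 2.1** *The mapping $Y$ is smooth on $\mathbb R^n\times\mathbb S^{k,+}$, and $P(\xi)=Y(\xi,\mathbb S^{k,+})$. In particular, $P$ has compact images and is locally Lipschitz continuous in the Hausdorff distance. A solution $(y,v)$ of the initial value problem in (2) belongs to $\Psi_{we}(x,u)$ if and only if $y(T)\in P(x(T))$.*

*Proof* The point $Y(\xi,z)$ is characterized by the existence of $\lambda\in\mathbb R^l$ with

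$$Dz+E^\top\lambda=0,\qquad h(\xi,\eta)=0.\tag{3}$$

The derivative of this system with respect to $(\eta,\lambda)$ is

$$(d,\lambda')\mapsto(Ld+E^\top\lambda',\,Ed).\tag{4}$$

It is bijective because $L$ is positive definite and $E$ has full row rank. Hence $Y$ is smooth. The formula for $P$ is the weighted-sum characterization of weak efficiency [11, Theorem 5.13]. The last claim holds because, for any $u$, the follower can reach every terminal state. $\square$

**Definition 2.2** The **index** $r(\xi)$ is the least $j\ge1$ for which $P(\xi)+R_j$ has an interior point.

Since $R_m=\mathbb R^m$, we have $r(\xi)\le m$. The index can be computed as follows.

**Lemma 2.2** *For $\bar\xi\in\mathbb R^n$ and $1\le j\le m$, the following are equivalent.*

1. *$r(\bar\xi)\le j$.*
2. *For some $z\in\mathbb S^{k,+}$ we have $R_j+\nabla_zY(\bar\xi,z)\,\mathbf e^\perp=\mathbb R^m$.*
3. *For some $z\in\mathbb S^{k,+}$ the matrices $D,E,L$ at $(\bar\xi,z)$ satisfy*
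$$\operatorname{rank}\begin{pmatrix}LS_j&D&E^\top\\ ES_j&0&0\end{pmatrix}=m+l.\tag{5}$$
4. *There are $\rho>0$, $\bar\eta\in\mathbb R^m$ and a Lipschitz continuous mapping $b\colon\mathbb U^\rho(\bar\xi)\times\mathbb U^\rho(0)\to R_j$ such that*
$$\bar\eta+w+b(\xi,w)\in P(\xi)\quad\text{for all }\xi\in\mathbb U^\rho(\bar\xi),\ w\in\mathbb U^\rho(0)\subseteq\mathbb R^m.$$

*These conditions imply $k+\operatorname{rank}S_j>m$.*

*Proof* Assume that 2 fails. For each relatively open face $\Phi$ of $\mathbb S^{k,+}$, all points of $\Phi\times R_j$ are critical for $(z,b)\mapsto Y(\bar\xi,z)+b$. By Sard's theorem, $P(\bar\xi)+R_j$ is a null set. Thus 1 implies 2.

The equality in 2 persists under small changes of $z$, so we may take $z$ in the relative interior of the simplex. Put $\bar\eta:=Y(\bar\xi,z)$. The implicit function theorem provides a smooth local solution $(z',b)$ of $Y(\xi,z')-b=\bar\eta+w$ in terms of $(\xi,w)$. This gives 4. Setting $\xi=\bar\xi$ in 4 gives 1.

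Next we differentiate (3) in directions from $\mathbf e^\perp$. Since $Dz\in\operatorname{range}E^\top$ and $\mathbb R^k=\mathbf e^\perp+\mathbb Rz$, we obtain

$$\nabla_zY(\bar\xi,z)\,\mathbf e^\perp=\{d\mid Ed=0,\ Ld\in\operatorname{range}[D\,|\,E^\top]\}.$$

Hence a vector $a$ lies in $R_j+\nabla_zY(\bar\xi,z)\mathbf e^\perp$ if and only if $(La,Ea)$ lies in the range of the matrix in (5). That range contains all vectors $(E^\top\lambda',0)$, and (4) is bijective. Thus 2 and 3 are equivalent. The final claim follows from 2 by counting dimensions. $\square$

We call a tuple $(\bar\xi,\rho,\bar\eta,b)$ as in statement 4 a *chart of order $j$*.

**Example 2.1** Let $l=0$ and $f_i(\xi,\eta)=\frac12|\eta-J\xi-c_i|^2$ with $J\in\mathbb R^{m\times n}$ and $c_i\in\mathbb R^m$. Then $P(\xi)=J\xi+\operatorname{conv}\{c_1,\dots,c_k\}$. The index is the least $j$ for which $R_j$ and the differences $c_i-c_1$ span $\mathbb R^m$. For almost all $(c_1,\dots,c_k)$, it is the least $j$ with $k+\operatorname{rank}S_j>m$. $\square$

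We also need to know what late corrections cost. The following estimates are essentially those of [14, 15]. We include a proof of the form used below.

**Lemma 2.3** *Let $1\le j\le m$.*

1. *We have $|\pi_je^{As}B|\le Cs^j$ for $s\in[0,T]$.*
2. *For $0<\delta\le T/2$ and $a\in R_j$ there is a control $v$, vanishing outside $[T-2\delta,T-\delta]$, with*
$$\int_0^Te^{A(T-t)}Bv(t)\,dt=a,\qquad\|v\|_1\le C\delta^{1-j}|a|.$$

*Proof* The first claim follows from $\pi_jA^iB=0$ for $i<j$.

By the Cayley–Hamilton theorem, $e^{As}=\sum_{i<m}\alpha_i(s)A^i$ with analytic functions $\alpha_i(s)=s^i/i!+O(s^m)$. The functions $\tau\mapsto\delta^{-i}\alpha_i(\delta\tau)$ are linearly independent in $L_2[1,2]$. They depend continuously on $\delta$ and tend to $\tau^i/i!$ as $\delta\to0$. Therefore the biorthogonal functions $\kappa_{i,\delta}$ in their span are bounded in $L_2[1,2]$, uniformly in $\delta$. By construction,

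$$\int_\delta^{2\delta}\delta^{-1-i}\kappa_{i,\delta}(s/\delta)\,e^{As}\,ds=A^i.$$

Write $a=\sum_{i<j}A^iBw_i$ with $|w_i|\le C|a|$. The control given by $v(T-s):=\sum_{i<j}\delta^{-1-i}\kappa_{i,\delta}(s/\delta)w_i$ for $s\in[\delta,2\delta]$ has the required properties. $\square$

## 3 Existence of nonanticipative selections

For $\nu\ge0$ we put $t_\nu:=(1-2^{-\nu})T$ and $\delta_\nu:=2^{-\nu-1}T$, so that $[t_\nu,t_{\nu+1}]=[T-2\delta_\nu,T-\delta_\nu]$. By Lemma 2.3, a correction in $R_1$ costs no more than a fixed multiple of its length, however late it is made. Our strategy makes only finitely many corrections in other directions.

**Theorem 3.1** *Assume that $r(\xi)=1$ for all $\xi\in\Omega$, and let $M$ be arbitrary. Then $\Psi_{we}$ has a nonanticipative selection $\sigma$ on $\mathcal I(\Omega)$. Given $(\hat x,\hat u)\in\mathcal I(\Omega)$ and $(\hat y,\hat v)\in\Psi_{we}(\hat x,\hat u)$, it can be chosen such that $\sigma(\hat x,\hat u)=\hat v$.*

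*Proof* Choose charts $(\xi^i,\rho_i,\eta^i,b^i)$, $i\in\mathbb N$, of order $1$ such that the balls $\mathbb U^{\rho_i/2}(\xi^i)$ cover $\Omega$. At time $t_\nu$ the follower knows

$$\xi_\nu:=x(t_\nu),\qquad d_\nu:=e^{AT}y_0+\int_0^{t_\nu}e^{A(T-t)}Mu(t)\,dt.$$

Both sequences have summable increments. At this time he selects the value of

$$a_\nu:=\int_0^{t_{\nu+1}}e^{A(T-t)}Bv(t)\,dt,$$

where $a_{-1}:=0$. He realizes it on $[t_\nu,t_{\nu+1}]$ by Lemma 2.3, using the least $j$ with $a_\nu-a_{\nu-1}\in R_j$.

To select $a_\nu$, he uses a memory which is initially empty and can hold one pair $(i,\nu')$. A stored pair is kept at time $t_\nu$ if $|\xi_\nu-\xi^i|<\rho_i$ and $|d_\nu-d_{\nu'}|<\rho_i$. In all other cases he *restarts*: he stores $(i,\nu)$, where $i$ is the least index with $|\xi_\nu-\xi^i|<\rho_i/2$, or empties the memory if there is no such index. If the memory is now empty, he sets $a_\nu:=a_{\nu-1}$. If it holds $(i,\nu')$, he sets

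$$a_\nu:=\eta^i-d_{\nu'}+b^i(\xi_\nu,d_\nu-d_{\nu'}),\qquad\text{so that}\qquad a_\nu+d_\nu\in P(\xi_\nu).\tag{6}$$

The control on $[t_\nu,t_{\nu+1}]$ depends only on the input on $[0,t_\nu]$.

Fix an input. Choose $i_0$ with $x(T)\in\mathbb U^{\rho_{i_0}/2}(\xi^{i_0})$ and put $\rho:=\min_{i\le i_0}\rho_i$. From some index on, all $\xi_\nu$ lie in this ball, and the tails of $(\xi_\nu)$ and $(d_\nu)$ have diameter less than $\rho/2$. A restart beyond that index selects some $i\le i_0$ and is therefore the last one. Thus the memory is eventually constant and non-empty. From then on, (6) yields $a_\nu-a_{\nu-1}\in R_1$ and

$$\int_{t_\nu}^{t_{\nu+1}}|v(t)|\,dt\le C\operatorname{Lip}(b^i)\,\big(|\xi_\nu-\xi_{\nu-1}|+|d_\nu-d_{\nu-1}|\big).$$

Hence $v$ is integrable. Since $P$ has a closed graph, $y(T)=\lim(a_\nu+d_\nu)\in P(x(T))$. Lemma 2.1 proves the first claim.

For the second claim, the follower applies $\hat v$ on $[t_\nu,t_{\nu+1}]$ as long as the input agrees with $(\hat x,\hat u)$ on $[0,t_\nu]$. At the first $\nu$ for which this fails, he starts the above procedure with empty memory. $\square$

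Consequently, if $r\equiv1$, every feasible point of (1), and in particular every optimal one, is the outcome of a nonanticipative selection.

We turn to necessity. The next lemma holds for arbitrary $M$.

**Lemma 3.1** *Assume that $\Psi_{we}$ has a nonanticipative selection on $\mathcal I(\Omega)$, and let $\bar\xi\in\Omega$. Then there is $\bar\eta\in P(\bar\xi)$ such that*

$$\bar\eta+Mw\in P(\xi)+R_1\quad\text{for all }(\xi,w)\in\mathbb R^n\times\mathbb R^p\text{ near }(\bar\xi,0).\tag{7}$$

*Proof* Suppose that (7) fails for every $\bar\eta\in P(\bar\xi)$. We construct inputs $(x^\nu,u^\nu)$ and increasing times $s_\nu<T$ such that $(x^\nu,u^\nu)=(\bar\xi,0)$ on $[s_\nu,T]$. To begin, let $s_0:=T/2$ and $u^0:=0$, and let $x^0$ move linearly from $x_0$ to $\bar\xi$ on $[0,s_0]$.

Let $(y,v)$ be the response to $(x^\nu,u^\nu)$. Then $y(T)\in P(\bar\xi)$. Since $P$ has compact images, there are $\xi\in\Omega$ and $w$ with $|\xi-\bar\xi|+|w|\le2^{-\nu}$ and

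$$\gamma:=\operatorname{dist}\big(\pi_1(y(T)+Mw),\,\pi_1P(\xi)\big)>0.$$

For $\delta>0$ with $T-2\delta>s_\nu$ we define a test input. It equals $(x^\nu,u^\nu)$ up to time $T-2\delta$. On $[T-2\delta,T-\delta]$ its state moves linearly from $\bar\xi$ to $\xi$ and its control is $w/\delta$. Afterwards it equals $(\xi,0)$.

The response $(y',v')$ to the test input agrees with $(y,v)$ up to time $T-2\delta$, and $y'(T)\in P(\xi)$. Variation of constants and the first part of Lemma 2.3 give

$$\gamma\le|\pi_1(y'(T)-y(T)-Mw)|\le C\delta\Big(\int_{T-2\delta}^T|v'(t)|\,dt+\|v\|_1+|w|\Big).$$

Here $\gamma$, $v$ and $w$ do not depend on $\delta$. We can therefore fix $\delta\le2^{-\nu}$ so small that the integral exceeds $1$. Then there is $s'\in(T-\delta,T)$ with $\int_{T-2\delta}^{s'}|v'(t)|\,dt\ge1$.

Put $s_{\nu+1}:=(s'+T)/2$. Let $(x^{\nu+1},u^{\nu+1})$ equal the test input on $[0,s']$. After $s'$ its control is zero, and its state returns linearly to $\bar\xi$ by time $s_{\nu+1}$ and stays there.

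We have $s_\nu\to T$, and all later inputs agree with $(x^\nu,u^\nu)$ on $[0,s_\nu]$. The limit $(x,u)$ satisfies $\int_{s_\nu}^{s_{\nu+1}}(|\dot x|+|u|)\,dt\le2^{1-\nu}$ and $x(T)=\bar\xi$, so it belongs to $\mathcal I(\Omega)$. By nonanticipativity, the control responding to it has $L_1$-norm at least $1$ on each interval $[s_\nu,s_{\nu+1}]$. This contradicts its integrability. $\square$

**Theorem 3.2** *Assume that $\operatorname{rank}[B\,|\,M]=m$. Then the following are equivalent.*

1. *$\Psi_{we}$ has a nonanticipative selection on $\mathcal I(\Omega)$.*
2. *For every $\xi\in\Omega$, the set $P(\xi)+\operatorname{range}B$ has an interior point.*
3. *For every $\xi\in\Omega$, condition (5) holds with $S_1=B$ for some weight $z$.*

*In this case $k+\operatorname{rank}B>m$.*

*Proof* Statements 2 and 3 are equivalent by Lemma 2.2, which also gives the inequality. They imply 1 by Theorem 3.1. If 1 holds, then (7) with $\xi=\bar\xi$ shows that $P(\bar\xi)+R_1$ contains $\bar\eta+Mw+R_1$ for all small $w$. By the rank assumption, these sets cover a neighbourhood of $\bar\eta$. $\square$

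As in [5], let $\Psi(x,u,z)$ be the solution set of (2) with the scalar objective $z^\top f$. Then $\Psi_{we}(x,u)$ is the union of these sets over $z\in\mathbb S^{k,+}$. The individual mappings behave quite differently from their union.

**Corollary 3.1** *Fix $z\in\mathbb S^{k,+}$. If $\Psi(\cdot,\cdot,z)$ has a nonanticipative selection on $\mathcal I(\Omega)$, then $\operatorname{range}M\subseteq\operatorname{range}B$ and $\pi_1Y(\cdot,z)$ is locally constant on $\Omega$.*

*Proof* Apply Lemma 3.1 to the single objective $z^\top f$, whose terminal set is $\{Y(\xi,z)\}$. In (7), take first $\xi=\bar\xi$ and then $w=0$. $\square$

For instance, consider Example 2.1 with $k=m=2$ and the dynamics $\dot y_1=y_2+u$, $\dot y_2=v$. No fixed weight admits a nonanticipative response. Nevertheless, $\Psi_{we}$ has a nonanticipative selection exactly when the first components of $c_1$ and $c_2$ differ. A conflict about the terminal position thus removes the need for foresight, whereas a conflict about the terminal velocity alone does not.

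The next example shows that strong convexity cannot be weakened to strict convexity in Theorems 3.1 and 3.2.

**Example 3.1** Let $n=m=k=1$, $l=0$, $x_0=0$, $\dot y=v$ and $f(\xi,\eta)=\eta^4/4-\xi\eta$. Then $P(\xi)=\{\xi^{1/3}\}$ and $P(\xi)+R_1=\mathbb R$. Suppose that a nonanticipative selection on $\mathcal I(\mathbb R)$ exists.

In round $\nu=1,2,\dots$, the leader moves $x$ linearly to $\nu^{-3}$ and waits. Waiting until $T$ would force $y(T)=1/\nu$, so $y>2/(3\nu)$ holds at some earlier time. She then returns to $0$ and waits until $y<1/(3\nu)$. These times can be chosen to tend to $T$. The resulting state $x$ belongs to $W_{1,1}[0,T]$, while $y$ has infinite variation. This is a contradiction. $\square$

If $\operatorname{rank}B=m$, then $r\equiv1$ for every $f$. In the remaining case we obtain a generic answer which does not depend on $M$. Let $\mathcal F$ be the set of all $f$ satisfying the standing assumptions. It is open in the Whitney topology. Let $\Sigma$ be the set of all $\xi$ for which $f_1(\xi,\cdot),\dots,f_k(\xi,\cdot)$ have a common minimizer.

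**Theorem 3.3** *Let $l=0$ and $\operatorname{rank}B<m$. For generic $f\in\mathcal F$, the following statements hold for every $M$.*

1. *If $k+\operatorname{rank}B\le m$, then there is no non-empty open set $\Omega$ such that $\Psi_{we}$ has a nonanticipative selection on $\mathcal I(\Omega)$.*
2. *If $k+\operatorname{rank}B>m$, then $\Psi_{we}$ has a nonanticipative selection on $\mathcal I(\mathbb R^n\setminus\Sigma)$. The set $\Sigma$ is a closed submanifold of codimension $(k-1)m$, and it is empty if $n<(k-1)m$.*

*Proof* Put $d:=m-\operatorname{rank}B\ge1$. We apply Lemma 1.1 with $s=n+m$ to tuples of jets with base points $(\xi^a,\eta^a)$, $a=1,\dots,N$. The matrix of $\eta$-gradients of the $a$-th jet is denoted by $D^a\in\mathbb R^{m\times k}$.

1\. Here $k\le d$. Let $N:=d+1$ and fix $N$ distinct points of $\mathbb Q^n$. Define $W$ by three conditions: $\xi^1,\dots,\xi^N$ are these points, $\pi_1\eta^1=\dots=\pi_1\eta^N$, and $\operatorname{rank}D^a<k$ for all $a$. Its codimension is

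$$Nn+(N-1)d+N(m-k+1)=N(n+m)+N(d-k+1)-d>N(n+m).$$

A generic $f$ avoids all these countably many sets $W$.

Suppose that a nonanticipative selection exists. By (7) with $w=0$, the sets $\pi_1P(\xi)$ have a common point as $\xi$ ranges over some ball. Choose $N$ distinct rational points $\xi^a$ in that ball and points $\eta^a\in P(\xi^a)$ with equal projections. By (3), the columns of each $D^a$ are linearly dependent. The corresponding jets lie in one of the sets $W$, a contradiction.

2\. Here $k-1\ge d$. Let $N:=n+1$ and fix rational weights $z^1,\dots,z^N\in\mathbb S^{k,+}$. Let $L^a$ be the combination of the $\eta$-Hessians of the $a$-th jet with weight $z^a$. Define $W$ by $\xi^1=\dots=\xi^N$ and, for all $a$,

$$L^a\text{ is positive definite},\qquad D^az^a=0,\qquad\operatorname{rank}[L^aB\,|\,D^a]<m.$$

Since $d\le k-1$, some matrix annihilating $z^a$ has a range complementary to $L^aR_1$. For fixed $L^a$, the rank condition therefore defines a proper algebraic subset of $\{D^a\mid D^az^a=0\}$. Thus $W$ has codimension at least

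$$(N-1)n+Nm+N>N(n+m),$$

and a generic $f$ avoids all these sets.

Let $\xi\notin\Sigma$. Then $Y(\xi,\cdot)$ is continuous and non-constant on the connected set $\mathbb S^{k,+}$. Hence it takes infinitely many values on the rational weights. Choose $z^1,\dots,z^N$ such that the points $\eta^a=Y(\xi,z^a)$ are distinct. Since $W$ is avoided, (5) holds with $j=1$ for one of these weights. Therefore $r(\xi)=1$.

By Thom's transversality theorem [8, Theorem II.4.9], the zero set of $\nabla_\eta f$ is generically a closed submanifold of codimension $km$ in $\mathbb R^{n+m}$. It lies in the graph of the minimizer of $f_1(\xi,\cdot)$, which projects diffeomorphically onto $\mathbb R^n$. Its projection $\Sigma$ therefore has the stated form. Theorem 3.1 completes the proof. $\square$

If $\operatorname{rank}[B\,|\,M]=m$, then no point of $\Sigma$ can be admitted in the second statement. Indeed, $P(\xi)$ is a singleton there, and Theorem 3.2 applies.

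## 4 The control effort of approximate responses

We now quantify the obstruction caused by an index larger than $1$. We restrict the leader to the bounded inputs

$$\mathcal I_b:=\{(x,u)\in\mathcal I(\mathbb R^n)\mid|\dot x(t)|\le1,\ |u(t)|\le1\text{ a.e.}\}.$$

Her terminal states fill the ball $X_T:=\{\xi\mid|\xi-x_0|\le T\}$. For $\varepsilon\ge0$ define

$$\mathcal E(\varepsilon):=\inf_\sigma\ \sup_{(x,u)\in\mathcal I_b}\|\sigma(x,u)\|_1,$$

where $\sigma$ ranges over all strategies on $\mathcal I_b$ which guarantee $\operatorname{dist}(y(T),P(x(T)))\le\varepsilon$. For comparison, a follower who knows the input in advance can respond exactly with uniformly bounded effort, by Lemma 2.3 with $\delta=T/2$.

**Theorem 4.1** *Let $r:=\max_{\xi\in X_T}r(\xi)$. If $r=1$, then $\mathcal E(0)<\infty$. If $r\ge2$, put*

$$\omega(\varepsilon):=\begin{cases}\log(1/\varepsilon)&\text{if }r=2,\\ \varepsilon^{2-r}&\text{if }r\ge3.\end{cases}$$

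*Then the following statements hold for all sufficiently small $\varepsilon>0$.*

1. *We have $\mathcal E(\varepsilon)\le C\omega(\varepsilon)$.*
2. *If $f$ and $h$ are polynomial and $\operatorname{rank}[B\,|\,M]=m$, then $\mathcal E(\varepsilon)\ge C^{-1}\omega(\varepsilon)$.*

*Proof* We begin with the upper bounds. Choose finitely many charts of order $r$ whose balls $\mathbb U^{\rho_i/2}(\xi^i)$ cover $X_T$. There is $\nu_0$ such that, for all inputs in $\mathcal I_b$ and all $\nu\ge\nu_0$, both $|\xi_\nu-\xi_{\nu_0}|$ and $|d_\nu-d_{\nu_0}|$ are less than $\min_i\rho_i/2$.

Apply the procedure from the proof of Theorem 3.1 with these charts for $\nu_0\le\nu\le\nu_1$, and let $v=0$ at all other times. The only restart occurs at $\nu_0$, and its cost is uniformly bounded. For $\nu>\nu_0$ we have $a_\nu-a_{\nu-1}\in R_r$ and $|a_\nu-a_{\nu-1}|\le C\delta_\nu$. Lemma 2.3 gives

$$\|v\|_1\le C+C\sum_{\nu=\nu_0+1}^{\nu_1}\delta_\nu^{2-r}.$$

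By (6) and the Lipschitz continuity of $P$ on $X_T$, the terminal error is at most $C\delta_{\nu_1}$. If $r=1$, we take $\nu_1=\infty$. Otherwise we take the least $\nu_1\ge\nu_0$ for which this error bound is at most $\varepsilon$. This proves the upper bounds.

For the lower bound, fix $\bar\xi\in X_T$ with $r(\bar\xi)=r\ge2$. The leader's state moves at constant speed from $x_0$ to $\bar\xi$, and only $u$ is varied. Put $\pi:=\pi_{r-1}$, $V:=R_{r-1}^\perp$ and $Z:=\pi P(\bar\xi)$. By the definition of the index, $Z$ has no interior point in $V$. It is semialgebraic, so some non-zero polynomial $Q$ on $V$ vanishes on it.

We claim that there is $\theta>0$ such that every closed ball in $V$ of radius $\rho$ contains a point at distance at least $\theta\rho$ from $Z$. Let $a$ be the centre of the ball. Normalize the polynomial $w\mapsto Q(a+\rho w)$ so that its maximum modulus on the unit ball is $1$. All polynomials obtained in this way lie in a bounded subset of a finite-dimensional space. Hence they have a common Lipschitz constant $\Lambda\ge1$ on the ball of radius $2$. None of them vanishes at distance less than $1/\Lambda$ from a point where its maximum is attained. This proves the claim with $\theta=1/\Lambda$.

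The rank assumption implies that $\pi M$ maps onto $V$. Moreover,

$$\pi\int_{t_\nu}^{t_{\nu+1}}e^{A(T-t)}M\,dt=\delta_\nu\big(\pi M+O(\delta_\nu)\big).$$

For large $\nu$, the image of the unit ball under this matrix thus contains a ball around $0$ of radius proportional to $\delta_\nu$. By the claim, there are $c_1>0$ and a new index $\nu_0$ such that, for all $\nu\ge\nu_0$ and $a\in V$, some $w$ with $|w|\le1$ satisfies

$$\operatorname{dist}\Big(a+\pi\int_{t_\nu}^{t_{\nu+1}}e^{A(T-t)}Mw\,dt,\ Z\Big)\ge c_1\delta_\nu.\tag{8}$$

Let $\sigma$ guarantee the error $\varepsilon$, and let $\nu_1$ now be the largest index with $c_1\delta_{\nu_1}\ge2\varepsilon$. For small $\varepsilon$ we have $\nu_1\ge\nu_0$.

Suppose that $u$ has been fixed on $[0,t_\nu]$, where $\nu_0\le\nu\le\nu_1$. This determines $y(t_\nu)$. Choose $w$ according to (8) for $a=\pi e^{A(T-t_\nu)}y(t_\nu)$. Extend $u$ by $w$ on $[t_\nu,t_{\nu+1}]$ and by $0$ afterwards. Let $v$ be the response, and put

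$$\beta_i:=\int_{t_{\nu+i}}^{t_{\nu+i+1}}|v(t)|\,dt,\qquad i\ge0.$$

Since $\operatorname{dist}(\pi y(T),Z)\le\varepsilon\le c_1\delta_\nu/2$, the first part of Lemma 2.3 yields

$$\frac{c_1\delta_\nu}2\le\Big|\pi\int_{t_\nu}^Te^{A(T-t)}Bv(t)\,dt\Big|\le C\delta_\nu^{r-1}\sum_{i\ge0}2^{-i}\beta_i.$$

Thus, with a constant $c_2>0$ independent of $\sigma$, $\nu$ and $\varepsilon$,

$$\sum_{i\ge0}2^{-i}\beta_i\ge c_2\delta_\nu^{2-r}.\tag{9}$$

If $r\ge3$, we take $\nu=\nu_1$ and $u=0$ on $[0,t_{\nu_1}]$. Since $\delta_{\nu_1}<4\varepsilon/c_1$, inequality (9) gives the desired bound for $\|v\|_1$.

If $r=2$, then (9) and $\sum_{i\ge0}2^{-i}(i+1)=4$ show that $\beta_i\ge c_2(i+1)/4$ for some $i$. We fix $u$ on $[0,t_{\nu+i+1}]$. By nonanticipativity, the effort $\beta_i$ is spent for every continuation. We then repeat the argument with $\nu+i+1$ in place of $\nu$. Starting at $\nu_0$ and stopping when the index exceeds $\nu_1$, we obtain an input in $\mathcal I_b$ whose response satisfies

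$$\|v\|_1\ge\frac{c_2}4(\nu_1+1-\nu_0).$$

The right-hand side is of order $\log(1/\varepsilon)$. $\square$

Let us return to Example 2.1 with a single input, $\operatorname{rank}[B\,|\,M]=m$, and points $c_i$ in general position. Then $\operatorname{rank}S_j=j$ and $r=\max\{1,m-k+1\}$. The effort is of exact order $\varepsilon^{-(m-k-1)}$ if $k\le m-2$. It is of exact order $\log(1/\varepsilon)$ if $k=m-1$, and it is bounded if $k\ge m$.

Two questions remain open. If $\operatorname{rank}[B\,|\,M]<m$ and $f$ is not generic, there is a gap between the sufficient condition of Theorem 3.1 and the necessary condition (7). Furthermore, a particular function $G_0$ may couple $x$ and $u$ in a way the follower can exploit, and we have not characterized the dynamics for which this happens.

## References

1. Benko, M., Mehlitz, P.: On implicit variables in optimization theory. arXiv:2008.08677 (2020)
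2. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
3. Bonnel, H., Morgan, J.: Optimality conditions for semivectorial bilevel convex optimal control problems. In: Computational and Analytical Mathematics, pp. 45–78. Springer, New York (2013)
4. Cardaliaguet, P., Plaskacz, S.: Invariant solutions of differential games and Hamilton–Jacobi–Isaacs equations for time-measurable Hamiltonians. SIAM Journal on Control and Optimization **38**, 1501–1520 (2000)
5. Dempe, S., Mehlitz, P.: A remark on semivectorial bilevel programming and an application in semivectorial bilevel optimal control. Preprint 2014-12, TU Bergakademie Freiberg (2014)
6. Dempe, S., Mehlitz, P.: Semivectorial bilevel programming versus scalar bilevel programming. Optimization **69**, 657–679 (2020)
7. Elliott, R.J., Kalton, N.J.: The existence of value in differential games. Memoirs of the American Mathematical Society **126** (1972)
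8. Golubitsky, M., Guillemin, V.: Stable Mappings and Their Singularities. Springer, New York (1973)
9. Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., Teramoto, H.: Topology of Pareto sets of strongly convex problems. arXiv:1904.03615 (2019)
10. Hayoun, S.Y., Shima, T.: Necessary conditions for "hit-to-kill" in missile interception engagements. Journal of Guidance, Control, and Dynamics. DOI 10.2514/1.G003052
11. Jahn, J.: Vector Optimization. Springer, Berlin (2004)
12. Krasovskii, N.N., Subbotin, A.I.: Game-Theoretical Control Problems. Springer, New York (1988)
13. Padmanabhan, R., Bakker, C., Dinkar, S.A., Ornik, M.: How much reserve fuel: quantifying the maximal energy cost of system disturbances. arXiv:2408.10913 (2024)
14. Seidman, T.I.: How violent are fast controls? Mathematics of Control, Signals, and Systems **1**, 89–95 (1988)
15. Seidman, T.I., Yong, J.: How violent are fast controls? II. Mathematics of Control, Signals, and Systems **9**, 327–340 (1996)
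16. Wonham, W.M.: Linear Multivariable Control: A Geometric Approach, 3rd edn. Springer, New York (1985)
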